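# Reweighting Without Convergence: Soft Preference Optimization Can Oscillate on Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Preference Optimization (SPO) weights each preference pair by a detached function of the current policy. Under the Bradley-Terry (BT) model, its unregularized flow on the probability simplex is known to converge for every symmetric positive weight. We show that this guarantee does not extend to the tabular autoregressive softmax model, even with two tokens per response. For the weight proposed with SPO, and any positive values of its two exponents, we construct a vocabulary and a full-support BT distribution on which the population flow oscillates forever from an open set of initializations. A response with target probability above $1-\varepsilon$ stays below probability $\varepsilon$ throughout. Unweighted SPO converges on the same data from every initialization. Among continuous positive weights that depend, in a locally Lipschitz way, only on the total probability of the pair, only the constants converge on all such instances. We complement this with convergence for one-token responses, and for weights within a margin of constant that shrinks with the number of responses.

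## 1 Introduction

Direct alignment methods fit a language model to comparisons between responses, and several of them let the model decide how much each comparison counts. SPO (Sharifnassab et al., 2024) lowers the weight of a pair when the current policy finds both responses unlikely. No gradient is taken through the weight, so the update need not be the gradient of any objective.

Sharifnassab et al. justify this step with a strong theorem. Suppose the data follow the BT model and the trainable parameters are the response probabilities themselves. Then every symmetric positive weight gives a flow that converges globally to the same softmax of the rewards. Their stated reason for using this model is to exclude the local minima and saddle points of neural networks.

In this work, we ask whether excluding such points is enough. We use the simplest autoregressive model, with one free logit for each prefix and next token. It represents every positive distribution, the target is its only stationary policy under any weight, and unweighted SPO converges globally on it. Nevertheless, we prove that the weight proposed for SPO can prevent convergence on this model, with exact BT preferences and exact gradients.

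The example locates the limits of the convergence theorem in two respects. The first is response length: every weight converges with one token, while failure is possible at every length from two onward. The second is the weight: each nonconstant regular function of the pair's total probability fails on some instance, however little it varies. The vocabulary of that instance depends on the weight, and we show that it must grow as the weight approaches a constant.

## 2 Background

We consider a single query. Responses are strings of $H$ tokens from a vocabulary of size $N\ge2$, so there are $K=N^H$ of them. We write $\sigma$ for the sigmoid function.

**The model** has a logit vector $\theta_w\in\mathbb R^N$ for each prefix $w$ of length less than $H$, and
$$\pi_\theta(y)=\prod_{k=1}^H\operatorname{Softmax}(\theta_{y_{<k}})_{y_k},\qquad \ell(y)=\log\pi_\theta(y).$$
Gradients of functions of $\pi_\theta$ preserve the sum of each $\theta_w$, and these sums do not affect the policy. We therefore take them to be zero. Then $\theta\mapsto\pi_\theta$ is a diffeomorphism onto the open simplex.

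**The data** are a distribution $\mathcal D$ over (winner, loser) pairs. A *BT instance* is a vocabulary, a reward $r$, and a full-support $\mathcal D$ with $\mathcal D(y,y')/\mathcal D(y',y)=e^{r(y)-r(y')}$. For $\alpha>0$, the target is $\pi^*=\operatorname{Softmax}(r/\alpha)$.

**SPO** with a symmetric positive weight $\mu$ follows the flow $\dot\theta=v(\theta)$, where
$$v(\theta)=\mathbb E_{(y,y')\sim\mathcal D}\Big[\mu(y,y')\,\sigma\big(\alpha(\ell(y')-\ell(y))\big)\,\nabla_\theta\big(\ell(y)-\ell(y')\big)\Big].\tag{1}$$
The weight may depend on $\pi_\theta$. As in the convergence theorems of Sharifnassab et al., there is no regularizer in (1). Their proposed weight, with the batch mean replaced by its expectation, is
$$\mu(y,y')=2\sigma\big((\pi_\theta(y)+\pi_\theta(y'))^\gamma-E\big),\qquad E=\mathbb E_{(z,z')\sim\mathcal D}\big[(\pi_\theta(z)+\pi_\theta(z'))^\gamma\big].\tag{2}$$

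Put $W_{yy'}=\mathcal D(y,y')+\mathcal D(y',y)$. On a BT instance, combining the two orders of each pair gives
$$v=\sum_{\{y,y'\}}J_{yy'}\nabla\big(\ell(y)-\ell(y')\big),\qquad J_{yy'}=W_{yy'}\,\mu(y,y')\Big[\sigma\big(r(y)-r(y')\big)-\sigma\big(\alpha(\ell(y)-\ell(y'))\big)\Big].\tag{3}$$
We call $F_y=\sum_{y'\ne y}J_{yy'}$ the *force* on $y$, and $\delta_y=\ell(y)-\log\pi^*(y)$ its *error*. Note that $J_{yy'}$ has the sign of $\delta_{y'}-\delta_y$.

## 3 Convergence in the Basic Cases

We begin with the part of the guarantee that carries over.

**Theorem 1.** *Fix $\alpha>0$, a BT instance, and a symmetric positive weight that is locally Lipschitz in $\theta$. Then $\pi^*$ is the only stationary policy of (1). Every trajectory converges to it if either*

*(i) $H=1$; or*

*(ii) there are constants $c>0$ and $\eta<1/(2\sqrt{HK^3})$ such that $|\mu/c-1|\le\eta$ for all pairs and all $\theta$.*

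The proof is in Appendix A. Uniqueness and part (i) adapt the argument of Sharifnassab et al. to logits. Part (ii) includes unweighted SPO, and its margin does not depend on $r$ or $\mathcal D$.

## 4 Failure of the General SPO Flow

We treat a class of weights that contains (2). Fix $\gamma>0$ and let $E$ be as in (2). A *weighting rule* is
$$\mu(y,y')=\Phi\big(\pi_\theta(y),\pi_\theta(y'),E\big),$$
where $\Phi:[0,1]^2\times[0,\infty)\to(0,\infty)$ is continuous, symmetric in its first two arguments, and locally Lipschitz where all arguments are positive. Its *profile* is $\varphi(a)=\Phi(a,0,0)$. The profile of (2) is $2\sigma(a^\gamma)$, which is nonconstant for every $\gamma>0$.

**Theorem 2.** *Fix $\alpha>0$, $H\ge2$, $\varepsilon\in(0,1/2)$, and a weighting rule with nonconstant profile. There are a BT instance, two responses $y^*$ and $y^\circ$, and a nonempty open set of initial logits such that $\pi^*(y^*)>1-\varepsilon$ and every trajectory of (1) from that set satisfies*
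$$\pi_{\theta(t)}(y^*)\le\varepsilon\quad\text{for all }t\ge0,\qquad\liminf_{t\to\infty}\pi_{\theta(t)}(y^\circ)\le\varepsilon,\qquad\limsup_{t\to\infty}\pi_{\theta(t)}(y^\circ)\ge1-\varepsilon.$$
*Moreover, for some $s_0>0$ the same conclusions hold for the iteration $\theta_{k+1}=\theta_k+s\,(v(\theta_k)+e_k)$, for every step size $0<s\le s_0$ and all errors with $\|e_k\|\le s_0$.*

The proof is in Appendices B–D. The policy thus remains at total variation distance at least $1-2\varepsilon$ from the target, while its most likely response changes infinitely often.

The iterates stay in a fixed compact set. On that set, the gradient of SPO's token-wise KL term is bounded for any fixed positive reference policy. The errors $e_k$ therefore cover this regularizer when its coefficient is small enough.

Together, the two theorems characterize the weights that depend only on the probability of the pair.

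**Theorem 3.** *Fix $\alpha>0$ and $H\ge2$. Let $\mu(y,y')=\psi(\pi_\theta(y)+\pi_\theta(y'))$, where $\psi$ is continuous and positive on $[0,1]$ and locally Lipschitz on $(0,1]$. The flow (1) converges to $\pi^*$ from every initialization on every BT instance if and only if $\psi$ is constant.*

To see this, extend $\psi$ as a constant beyond $1$. This gives a weighting rule with profile $\psi$, so either Theorem 1(ii) or Theorem 2 applies.

In particular, $\psi(a)=1+\eta a$ fails for every $\eta>0$. The margin in Theorem 1(ii) therefore cannot be replaced by any positive number independent of the vocabulary.

## 5 Comparative Analysis: One Token Versus Two

Let $\theta^*$ represent $\pi^*$. For $H=2$, put $F_a=\sum_bF_{(a,b)}$. Direct differentiation gives
$$\frac{d}{dt}\,\frac12\|\theta-\theta^*\|^2=\sum_yF_y\delta_y-\sum_aF_a\,\mathrm{KL}\big(\pi_\theta(\cdot|a)\,\big\|\,\pi^*(\cdot|a)\big).$$
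The first sum is nonpositive for every weight, and it is the only term when $H=1$. The second sum has no fixed sign. It appears because the logit of a first token is a nonlinear function of the log-probabilities of its completions.

Our construction uses this nonlinearity through an electrical analogy. Log-probabilities act as voltages, comparisons as resistors, and the Euclidean metric on logits as a network of capacitors. The example has three parts.

**Oscillator.** A comparison between a likely response and a very unlikely, much better one supplies a force modulated by $\mu$. Passing this force through a linear filter produces an oscillation. By itself, the oscillation would be temporary, because the same comparison steadily raises the better response.

**Pump.** Two responses with a common first token, moving out of phase, create a force with nonzero time average. This force can cancel the steady rise. It relies on the prefix nonlinearity and is absent when $H=1$.

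**Amplifier.** When $\mu$ is nearly constant, the oscillating force is much smaller than the steady force that must be cancelled. A long linear cascade amplifies it by any required factor. This is why arbitrarily mild weights fail.

The same example applies to weighted DPO (Rafailov et al., 2023) with a uniform reference policy, whose negative gradient is a positive multiple of (1) with $\alpha$ equal to the DPO temperature.

## 6 Related Works

The closest result is Theorem 2 of Sharifnassab et al. (2024). We keep its assumptions on the data and change the parametrization, so our example bounds its scope and does not contradict it. Zhai et al. (2023) also show that a class of reweighting methods leaves the limit essentially unchanged, for linear models and sufficiently wide networks. Shi et al. (2025) and Kim et al. (2026) prove convergence results for online DPO with policy-dependent sampling, and Zhou et al. (2024) propose detached weights that imitate such sampling.

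Several works identify harmful feedback in alignment. Chen et al. (2026) obtain oscillations of iterative IPO and DPO from Condorcet cycles. They also obtain entropy collapse under transitive preferences when the sampler and reference policy are refreshed. Our example has exact BT preferences, fixed data, and no reference policy. Qu et al. (2026) show that detached weights can weaken or reverse negative feedback along a response-length coordinate. Razin et al. (2025) study how preference updates displace probability onto other responses. Outside alignment, nonconvergence of updates that are not gradients is familiar from Tsitsiklis and Van Roy (1997) and Letcher (2021). We know of no earlier example in which detached pair weights cause permanent oscillation on realizable BT data with a tabular autoregressive model.

The ingredients of our circuit are classical. Relay oscillations and the stability test we use are treated by Åström (1995). Passive resistor-capacitor networks with gain above one are due to Epstein (1951). Extracting steady motion from out-of-phase oscillations follows the idea in Brockett (1989). The reduction to a constraint manifold is a deterministic version of the limit in Katzenberger (1991). We prove the versions that we need. The contribution here is to combine them into a self-sustaining system and to realize that system with BT data.

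## 7 Limitations

**Limitations of the Example:** The vocabulary is very large, the rewards are widely spread, and the pair frequencies are highly uneven. We give no explicit bounds on these quantities or on $s_0$. Failure is shown on an open set of initializations, which need not contain the uniform policy. We make no claim about how often it occurs in practice.

**Limitations of the Current Study:** We do not cover large KL coefficients, minibatch noise of arbitrary size, or adaptive optimizers. Weights that vanish at zero probability, such as those of Zhou et al. (2024), fall outside our class, and Theorem 2 is silent on rules with constant profile. The optimal dependence on $K$ in Theorem 1(ii) remains open.

# Appendices

## A Proof of Theorem 1

The idea is that BT forces always run from larger to smaller errors, which limits how much they can cancel.

By (3), $v=\sum_yF_y\nabla\ell(y)$ and $\sum_yF_y=0$. Since $\theta\mapsto\pi_\theta$ is a diffeomorphism, $v=0$ if and only if $F=0$. Also,
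$$\sum_yF_y\delta_y=\sum_{\{y,y'\}}J_{yy'}(\delta_y-\delta_{y'})<0\tag{4}$$
unless $\delta$ is constant, that is, unless $\pi_\theta=\pi^*$. This proves uniqueness.

If $H=1$, then $v=F$, and $\theta-\theta^*$ differs from $\delta$ by a constant vector. By (4), $\|\theta-\theta^*\|^2$ is a proper strict Lyapunov function, which proves (i).

For (ii), let $v_0$, $J^0$ and $F^0$ correspond to $\mu=1$. Then $v_0=-\nabla\mathcal L$, where
$$\mathcal L=-\alpha^{-1}\,\mathbb E_{\mathcal D}\log\sigma\big(\alpha(\ell(y)-\ell(y'))\big).$$
Full support makes the sublevel sets of $\mathcal L$ compact.

Sort the responses by error and consider the $K-1$ cuts in this order. All pairs crossing a cut push its lower side upward, so their total $|J^0|$ is at most $\|F^0\|_1/2$. Every pair crosses some cut. Hence $\sum_{\{y,y'\}}|J^0_{yy'}|\le K\|F^0\|_1/2$.

Let $F^0_w$ be the total force on responses with prefix $w$. The coordinate of $v_0$ at prefix $w$ and token $b$ is $F^0_{wb}-\pi_\theta(b|w)F^0_w$, and $F^0_\emptyset=0$. Induction over the levels gives
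$$\|F^0\|_1\le\|v_0\|_1\le\sqrt{2K}\,\|v_0\|,$$
since there are at most $2K$ logits. Finally, $\|\nabla\ell(y)\|\le\sqrt{2H}$. Therefore
$$\|v/c-v_0\|\le2\eta\sqrt{2H}\sum_{\{y,y'\}}|J^0_{yy'}|\le2\eta\sqrt{HK^3}\,\|v_0\|.$$
The last factor multiplying $\|v_0\|$ is below one, so $\mathcal L$ strictly decreases away from $\theta^*$. This completes the proof. ∎

## B Traps and Circuits

The proof of Theorem 2 builds an ideal circuit that oscillates forever (Appendix C) and then approximates it by SPO (Appendix D). This appendix provides the tool that carries the oscillation through each approximation.

Consider an inclusion $\dot z\in\mathcal F(z)$, where $\mathcal F$ is upper semicontinuous with nonempty compact convex values. Continuous vector fields are a special case. A *trap* is a nonempty bounded open set $U$, together with a time $t_0>0$, such that all solutions starting in $\overline U$

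- stay in a common compact set $C$ during $[0,t_0]$, and
- lie in $U$ at time $t_0$.

By iteration, these solutions stay in $C$ forever.

Let $C'$ be the closed unit neighborhood of $C$. A *$\kappa$-solution* is an absolutely continuous curve for which $(z,\dot z)$ is within $\kappa$ of the graph of $\mathcal F$ at almost every time with $z\in C'$.

**Lemma 1.** *Let $(U,t_0)$ be a trap. Let $\mathcal O$ be a set of curves on $[0,t_0]$, open in the uniform norm, that contains every solution starting in $\overline U$. For small enough $\kappa$, every $\kappa$-solution starting in $\overline U$ stays in $C'$ during $[0,t_0]$, belongs to $\mathcal O$, and ends in $U$.*

*Proof.* We use the convergence theorem for inclusions (Aubin and Cellina, 1984, Section 1.4): a uniform limit of curves with uniformly bounded speeds is a solution if the distance of $(z,\dot z)$ from the graph of $\mathcal F$ tends to zero almost everywhere.

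Suppose there are counterexamples with $\kappa\to0$, and stop each one if it reaches $\partial C'$. Their speeds are bounded, so a subsequence converges uniformly. The limit is a solution from $\overline U$ up to the limiting stopping time, and hence stays in $C$. Thus the curves are eventually not stopped. Their limit lies in $\mathcal O$ and ends in $U$. Both conditions are open, which is a contradiction. ∎

In particular, the trap persists for continuous fields $f_k$, with $k$ large, if $\operatorname{dist}(f_k(z_k),\mathcal F(z))\to0$ whenever $z_k\to z$. Locally uniform convergence is one such case.

**Circuits.** Fix a profile $\varphi$. A circuit has finitely many nodes with voltages $X_i$, including a *ground* node with $X_0=0$. Its equation is
$$g(X)\dot X=f(X),$$
where $g$ is the symmetric matrix of a quadratic form in $\dot X$. Let $\mathbf e_i$ be the coordinate vectors, with $\mathbf e_0=0$. The elements are as follows, and all sizes are positive.

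- A *capacitor* $(i,j)$ of size $k$ adds $k(\dot X_i-\dot X_j)^2$ to the form.
- A *pump* $(i,j)$ of size $k$ adds $k\big[\dot X_i^2+\dot X_j^2+\big(\tfrac{d}{dt}\log(e^{X_i}+e^{X_j})\big)^2\big]$ to the form.
- A *resistor* $(i,j)$ of size $k$ and rest value $\Delta$ adds $-k(X_i-X_j-\Delta)(\mathbf e_i-\mathbf e_j)$ to $f$.
- One *drive*, with gate node $i_g$, drain nodes $i_1,i_2$, and constants $w>0$ and $\lambda\in(0,1)$, adds $w\,\varphi(\lambda\sigma(-X_{i_g}))(\mathbf e_{i_1}+\mathbf e_{i_2})$ to $f$.

We call a circuit *admissible* if its capacitors connect all nodes and its resistors form a forest in which $0,i_1,i_2$ lie in different components. The first condition makes $g$ positive definite. The second will allow all the forces to come from a single BT reward.

## C A Circuit That Oscillates Forever

**Lemma 2.** *Let $\varphi$ be continuous, positive and nonconstant on $[0,1]$, and let $L>0$. Some admissible circuit has a trap $(U,t_0)$ such that, along every solution on $[0,t_0]$ starting in $\overline U$, the gate voltage takes a value above $L$ and a value below $-L$.*

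The idea is to separate the scales of the elements so that the circuit becomes a one-way cascade, which we analyze block by block.

### C.1 The circuit and its limit

We distinguish two cases.

- **Case I:** $\varphi$ exceeds $\varphi(0)$ somewhere. Choose $\lambda\in(0,1)$ with $\varphi(\lambda)>\varphi(0)$.
- **Case II:** $\varphi\le\varphi(0)$ everywhere. Choose $\lambda_0<1$ with $\varphi(\lambda_0)<\varphi(0)$, and let $\lambda$ minimize $\varphi$ on $[0,\lambda_0]$. Then $\varphi(\lambda)\le\varphi\le\varphi(0)$ on $[0,\lambda]$.

Set
$$w=\frac{2}{|\varphi(\lambda)-\varphi(0)|},\qquad B=\frac w2\big(\varphi(\lambda)+\varphi(0)\big).$$

Besides ground, the nodes are $1,2,3$, the nodes $P_j,Q_j$ for $1\le j\le n$, and $A_1,A_2$. Letters also denote the voltages of their nodes, and $P_{n+1}$ means ground. The gate is $3$, and the drains are $1$ and $A_2$.

The parameters $n\ge2$ and $\tau,G,\nu,M,R>0$ are chosen below, with $R$ chosen last. Put $G_j=1$ for $j<n$ and $G_n=G$. The table lists the elements and their sizes. Rest values are zero unless stated.

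| Part | Capacitors | Resistors |
|---|---|---|
| Both cases | $(1,P_1)$: $R^{-n}$ | $(1,A_1)$: $R^{-n}$, rest value $-BR^n$ |
| Case I | $(2,0)$: $R^{-n-1}$; $(3,0)$: $R^{-n-2}$ | $(1,2)$: $2R^{-n-1}$; $(2,3)$: $3R^{-n-2}$ |
| Case II | $(1,2)$: $R^{-n-1}$; $(2,3)$: $R^{-n-2}$ | $(2,0)$: $2R^{-n-1}$; $(3,0)$: $3R^{-n-2}$ |
| Stage $j$ | $(P_j,P_{j+1})$, $(Q_j,P_{j+1})$: $\tau G_jR^{j-n}$ | $(P_j,Q_j)$, $(Q_j,0)$: $G_jR^{j-n}$ |
| $i=1,2$ | $(A_i,P_n)$: $M$ | none |

There are also pumps $(A_1,Q_n)$ and $(A_2,Q_n)$, each of size $\nu$. This circuit is admissible.

Change variables by
$$X_i=R^nx_i\ \ (i=1,2,3),\qquad P_j=R^{n-j}p_j,\qquad Q_j=R^{n-j}q_j,\qquad A_i=p_n+T_i.$$
Write the drive as $B+u$, so that $u=w\varphi(\lambda\sigma(-R^nx_3))-B$. Multiply the equations of nodes $2$ and $3$ by $R$ and $R^2$, respectively. As $R\to\infty$, the equations of nodes $1,2,3$ become
$$\dot x_1=u-x_1,\qquad\begin{cases}\dot x_2=2(x_1-x_2),\quad\dot x_3=3(x_2-x_3)&\text{in Case I},\\ \dot x_2+2x_2=\dot x_1,\quad\dot x_3+3x_3=\dot x_2&\text{in Case II}.\end{cases}\tag{5}$$
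For the stages $j<n$, with $I_1=\dot x_1$, they become
$$\tau\dot p_j+p_j-q_j=I_j,\qquad\tau\dot q_j+2q_j-p_j=0,\qquad I_{j+1}=\tau(\dot p_j+\dot q_j)=I_j-q_j.\tag{6}$$
For the last block, write $p=p_n$, $q=q_n$, $s_i=\sigma(A_i-q)$ and $m_i=\log(e^{A_i}+e^q)$. Then
$$\begin{aligned}G(\tau\dot p+p-q)-M(\dot T_1+\dot T_2)&=I_n,\\ G(\tau\dot q+2q-p)+\nu\textstyle\sum_i\big(\dot q+(1-s_i)\dot m_i\big)&=0,\\ M\dot T_i+\nu(\dot A_i+s_i\dot m_i)&=j_i\qquad(i=1,2),\end{aligned}\tag{7}$$
where $j_1=B+x_1$ and $j_2=B+u$.

In this limit, $u=-\operatorname{sign}x_3$ in Case I and $u=\operatorname{sign}x_3$ in Case II. At $x_3=0$, we allow every value in the interval $w\varphi([0,\lambda])-B$. In Case II, this interval is $[-1,1]$.

The matrix multiplying the derivatives in (5)–(7) is block triangular and invertible. Its last block is a positive definite matrix up to the change of variables. The solved equations are affine in $u$, so they define an inclusion as in Appendix B. Apart from $u$, all coefficients converge locally uniformly as $R\to\infty$, and all limit points of $u$ are allowed values. By Lemma 1, it suffices to find a trap for (5)–(7) in which $x_3$ takes both signs, bounded away from zero, on every segment. The factor $R^n$ then supplies the threshold $L$.

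### C.2 The oscillator

Put $x_1=\xi_1$, and define the remaining coordinates by

- Case I: $x_2=2\xi_1-\xi_2$ and $x_3=3\xi_1-3\xi_2+\xi_3$;
- Case II: $x_2=\xi_2-\xi_1$ and $x_3=(\xi_1-4\xi_2+3\xi_3)/2$.

Then (5) reads
$$\dot\xi_k=k(u-\xi_k)\quad(k=1,2,3),\qquad u=\operatorname{sign}(c\cdot\xi),$$
with $c$ as in the table below. Let $\rho=e^{-h}$ and $a_k=\tanh(kh/2)$.

| | $c$ | $\rho$ | $a$ |
|---|---|---|---|
| Case I | $(-3,3,-1)$ | $(3-\sqrt5)/2$ | $(1,5/3,2)/\sqrt5$ |
| Case II | $(1,-4,3)$ | $2-\sqrt3$ | $(1,3/2,5/3)/\sqrt3$ |

In both cases, $c\cdot a=0$. With $u=1$, the solution $\xi_k(t)=1-(1+a_k)e^{-kt}$ goes from $-a$ to $a$ in time $h$. Along it, $c\cdot\xi$ is a cubic in $e^{-t}$ with roots $1$ and $\rho$.

In Case I, the leading coefficient is positive and the third root is $1/((1+a_3)\rho)>1$. In Case II, the leading coefficient is negative and the third root is $0$. Hence $c\cdot\xi>0$ on $(0,h)$. By odd symmetry, we obtain a periodic orbit of period $2h$, on which $u$ and $x_1$ have mean zero.

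At $\xi=a$, the derivative $c\cdot\dot\xi$ equals $-1/\sqrt5$ in Case I and $2u-4/\sqrt3$ in Case II. It is negative for every allowed $u$, and the symmetric statement holds at $-a$. Nearby solutions therefore cross the switching plane transversally and are unique in both time directions.

Let $\beta_k=k(1-a_k)$ and $b_k=c_k\beta_k/(c\cdot\beta)$. The derivative of the map from one crossing to the next is
$$\Big(\mathrm{Id}-\frac{\beta c^\top}{c\cdot\beta}\Big)\operatorname{diag}(\rho,\rho^2,\rho^3).$$
Its characteristic polynomial is $z\sum_kb_k\prod_{j\ne k}(z-\rho^j)$. On the switching plane, its trace is thus $\sum_k(1-b_k)\rho^k$ and its determinant is $\rho^6\sum_kb_k\rho^{-k}$. The values are:

| | $b$ | trace | determinant |
|---|---|---|---|
| Case I | $(3\sqrt5-3,\ 10-6\sqrt5,\ 3\sqrt5-6)$ | $\approx-0.374$ | $-\rho^6\approx-0.003$ |
| Case II | $\big(-\tfrac{1+\sqrt3}2,\ 2\sqrt3,\ \tfrac{3-3\sqrt3}2\big)$ | $\approx0.497$ | $-\rho^4\approx-0.005$ |

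In both cases, $|\text{trace}|+|\text{determinant}|<1$, so both eigenvalues lie inside the unit disc. The derivative of the full return map is the square of this matrix, and also has spectral radius below one.

### C.3 The amplifier

Each stage in (6) is a stable linear system, because $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$ is positive definite. On the periodic orbit, it has a unique periodic response. At angular frequency $\omega/\tau$, the map $I_j\mapsto I_{j+1}$ multiplies by $Z(\mathrm i\omega)$, where
$$Z(z)=\frac{z^2+3z}{z^2+3z+1},\qquad|Z(\mathrm i\omega)|^2=1+\frac{2\omega^2-1}{\omega^4+7\omega^2+1}.$$
The derivative of the last expression with respect to $\omega^2$ has the sign of $9+2\omega^2-2\omega^4$. Hence $|Z(\mathrm i\omega)|$ has a unique maximizer $\omega_*$ on $[0,\infty)$, and its maximum exceeds one.

Choose $\tau$ so that $\omega_*/\tau$ is the fundamental frequency of the oscillator, and set $G=|Z(\mathrm i\omega_*)|^{n-1}$. Then $G\to\infty$ as $n\to\infty$.

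The input $I_1=\dot x_1$ is square integrable. Its first harmonic is nonzero, because $u$ is a square wave and $\dot x_1+x_1=u$. In $I_n/G$, the first harmonic keeps its amplitude and every other harmonic decays geometrically in $n$. Pass to a subsequence along which the phase of the first harmonic converges. By Parseval's identity and dominated convergence,
$$I_n/G\to I_\infty\quad\text{in }L^2[0,2h],$$
where $I_\infty$ is a nonzero sinusoid.

### C.4 The pumps

Drive (7) with these periodic signals, divide its first two equations by $G$, and let $n\to\infty$ along the subsequence. The limit is
$$\begin{gathered}\tau\dot p+p-q=I_\infty,\qquad\tau\dot q+2q-p=0,\\ \big(M+\nu(1+s_i^2)\big)\dot T_i=j_i-\nu\big[(1+s_i^2)\dot p+s_i(1-s_i)\dot q\big].\end{gathered}\tag{8}$$
The first line has a periodic solution $(\bar p,\bar q)$, in which $\bar q$ is a nonzero sinusoid and $\bar p-\bar q=\bar q+\tau\dot{\bar q}$.

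Substitute this solution into the second line. With $T_i=T$ frozen, the bracket equals
$$\dot{\bar p}+s_i^2(\dot{\bar p}-\dot{\bar q})+s_i\dot{\bar q}.$$
The first two terms are derivatives of periodic functions. The integral of the bracket over one period is therefore
$$\Psi(T)=\int_0^{2h}\sigma(T+\bar q+\tau\dot{\bar q})\,\dot{\bar q}\,dt=\int_0^{2h}\big[\sigma(T+\bar q+\tau\dot{\bar q})-\sigma(T+\bar q)\big]\dot{\bar q}\,dt.$$
Since $\sigma$ is strictly increasing, $\Psi(T)>0$. Also, $\Psi(T)\to0$ as $T\to-\infty$.

Choose $\nu$ with $\nu\Psi(0)>2hB$, and then $T_-<0$ with $\nu\Psi(T_-)<2hB$. Both $j_1$ and $j_2$ have mean $B$. Over one period, $T_i$ moves by $O(1/M)$, so
$$T_i(2h)-T_i(0)=\frac{2hB-\nu\Psi(T_i(0))}{M}+O(M^{-2}).$$
For large $M$, both endpoints of $[T_-,0]$ move strictly inward. Solutions of a scalar equation preserve order, so the whole interval is mapped into its interior. Fix such an $M$.

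The same holds when $(p,q)$ starts in a small enough closed disc around $(\bar p(0),\bar q(0))$. The first line of (8) contracts this disc. Thus the period map of (8) sends
$$\mathcal B=\text{disc}\times[T_-,0]^2$$
into its interior.

After division by $G$, the coefficients of (7), solved for the derivatives, converge to those of (8) locally in $C^1$. The forcing enters affinely and converges in $L^1$. By Gronwall's inequality, the period maps converge uniformly on $\mathcal B$. Fix $n$ in the subsequence so large that the period map of (7) also sends $\mathcal B$ into its interior.

### C.5 The trap

Consider the return map of (5)–(6) on the section $c\cdot\xi=0$, near the point of the periodic solution with $\xi=-a$. It is smooth. Its derivative is block triangular, and by C.2 and C.3 all diagonal blocks have spectral radius below one. In a suitable norm, every small enough closed ball $\mathcal B_0$ around the fixed point is therefore mapped into its relative interior.

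The return time and the inputs of (7), in $L^1$, depend continuously on the starting point in $\mathcal B_0$. Hence, for small $\mathcal B_0$, the return map of (5)–(7) sends $\mathcal B_0\times\mathcal B$ into its relative interior.

Let $U$ consist of all points reached at positive times from this relative interior. It is open, by transversality and two-sided uniqueness. Its closure lies in the compact set swept out by $\mathcal B_0\times\mathcal B$ up to the first return.

Let $t_0$ be three times the largest return time. Every solution from that compact set completes a full cycle during $[0,t_0]$ and ends in $U$. If $\mathcal B_0$ is small, then on each cycle $x_3$ rises above some fixed positive constant and falls below its negative. By C.1, this proves Lemma 2. ∎

## D Proof of Theorem 2

The idea is to represent each node by a cluster of responses whose probability ratios are held fixed by very frequent comparisons. The arrangement of the clusters among first tokens produces the capacitors and pumps. Less frequent comparisons produce the resistors and the drive.

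Choose $L$ with $\sigma(-L)<\varepsilon/2$, and take the circuit and trap of Lemma 2. At each approximation below, we use Lemma 1 to preserve the trap and the two strict inequalities for the gate voltage.

We specify the data through unnormalized weights $W$, with $\mathcal D(y,y')\propto W_{yy'}\sigma(r(y)-r(y'))$. Normalizing $W$ only rescales time.

### D.1 Responses and rewards

For all $\Delta$ and $x$,
$$\int_{-\infty}^\infty\big[\sigma(\alpha(\Delta+z))-\sigma(\alpha(x+z))\big]\,dz=\Delta-x.\tag{9}$$
Finite Riemann sums approximate this integral locally uniformly in $x$. Replace the linear law of each resistor by such a sum, with mesh $\zeta$, accurate enough to preserve the trap. These sums are now fixed.

Let $S$ be a large integer and $N=S^2$. First suppose $H=2$, and view the responses as an $N\times N$ table whose rows are first tokens. Assign each response $y$ a node $i(y)$ and an offset $o(y)$ as follows.

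1. For each capacitor $(i,j)$ of size $k$, use one row with $\lfloor Sk\rfloor$ entries at node $i$ and the rest at node $j$. All offsets are $-S$.
2. For each pump $(i,j)$ of size $k$, use $\lfloor Sk\rfloor$ rows. Each has one entry at $i$ and one at $j$, both with offset $-S$.
3. In one further row, place the following entries, whose number does not depend on $S$:
   - a *source* at ground with offset $\log\lambda$, and another ground response with offset $\log(1-\lambda)$;
   - a response $y^\circ$ at the gate with offset $0$;
   - a response at each drain with offset $-S/2$, of which the one at $i_2$ is $y^*$;
   - for each resistor $(i,j)$ and each Riemann point $z$, an entry at $i$ with offset $-S+z$ and an entry at $j$ with offset $-S$.
4. Put every remaining entry at ground with offset $-2S$.

For $H>2$, fix one suffix of length $H-2$ and append it to all these entries. Every other completion of an entry receives the same node, with its offset lowered by $2S$.

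Call the source, the other named ground response, and $y^\circ$ *heavy*. All other responses are *light*.

The resistors form a forest, so there is a vector $X^*$ with $X^*_0=0$ and $X^*_i-X^*_j=\Delta$ on each resistor. By admissibility, we may shift its components so that it equals $S+O(1)$ on the component of $i_1$, $3S+O(1)$ on the component of $i_2$, and $O(1)$ elsewhere. Define
$$r(y)=\alpha\big(X^*_{i(y)}+o(y)\big).$$
Then $r(y^*)/\alpha=5S/2+O(1)$, while every other response has $r/\alpha\le2S+O(1)$. There are only $S^{2H}$ responses, so $\pi^*(y^*)\to1$ as $S\to\infty$.

Let $\mathcal M$ be the manifold of logits $\theta(X)$ for which
$$\pi_{\theta(X)}(y)\propto e^{X_{i(y)}+o(y)}.$$
Locally uniformly in $X$, as $S\to\infty$,
$$\pi(\text{source})\to\lambda\sigma(-X_{i_g}),\qquad\pi(y^\circ)\to\sigma(X_{i_g}),\qquad\pi(\text{light responses})\to0.\tag{10}$$

### D.2 Comparisons

Every node has a light response, since it belongs to a capacitor. Choose one for each node and pair it with all other responses at that node. These *stiff pairs* form a forest, and each receives weight $W=\Lambda$.

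There are two kinds of *soft pairs*:

- Each pair of entries created for a Riemann point of a resistor of size $k$ receives weight $Sk\zeta/\varphi(0)$.
- The source is paired with each of the two drain responses, with weight $Sw$.

As $\Lambda\to\infty$ with $S$ fixed, $E$ converges uniformly to the average $\bar E$ of $(\pi(y)+\pi(y'))^\gamma$ over the stiff pairs. Only three stiff pairs contain a heavy response. By (10), $\bar E\to0$ on $\mathcal M$ as $S\to\infty$, locally uniformly in $X$.

### D.3 The flow on $\mathcal M$

Let $v_{\rm soft}$ be the contribution of the soft pairs to (3), with $\bar E$ in place of $E$. Its orthogonal projection onto the tangent spaces of $\mathcal M$ gives the equation
$$g_S(X)\dot X=f_S(X),\qquad f_S=\sum_{\text{soft pairs}}J_{yy'}\big(\mathbf e_{i(y)}-\mathbf e_{i(y')}\big),\tag{11}$$
where $\dot X^\top g_S\dot X=\|\frac d{dt}\theta(X)\|^2$. We show that $g_S/S$ and $f_S/S$ converge locally uniformly to the circuit's $g$ and $f$.

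**The metric.** Logits after the second token are constant on $\mathcal M$. Up to centering, the second-token logits of a row are its values $X_{i(y)}+o(y)$. Up to centering, the first-token logit of a row is the log-sum-exp of these values.

The derivative of each such log-sum-exp is a convex combination of the $\dot X_i$. It vanishes outside $O(S)$ rows. Centering the first-token logits therefore changes the quadratic form by $O(S^2/N)\|\dot X\|^2=O(1)\|\dot X\|^2$.

A capacitor row, with $k'=\lfloor Sk\rfloor$, contributes
$$k'(1-k'/N)(\dot X_i-\dot X_j)^2+O(1)\|\dot X\|^2.$$
In a pump row, the ground entries have total conditional probability $O(Ne^{-S})$. That row contributes
$$\dot X_i^2+\dot X_j^2+\Big(\tfrac d{dt}\log(e^{X_i}+e^{X_j})\Big)^2+o(1)\|\dot X\|^2.$$
The row in item 3 contributes $O(1)\|\dot X\|^2$. Summing these terms gives $g_S/S\to g$.

**The force.** Both responses of a resistor pair are light, so its weight $\mu$ tends to $\varphi(0)$. By (3),
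$$J/S\to k\zeta\big[\sigma(\alpha(\Delta+z))-\sigma(\alpha(X_i-X_j+z))\big].$$
These are the terms of the Riemann sum chosen for (9).

For a drain response $y$ paired with the source $y'$, we have $r(y)-r(y')\to+\infty$ and $\ell(y)-\ell(y')\to-\infty$. The bracket in (3) thus tends to $1$. By (10), $\mu\to\varphi(\lambda\sigma(-X_{i_g}))$. These two pairs produce the drive.

By Lemma 1 and (10), we can fix $S$ so that $\pi^*(y^*)>1-\varepsilon$ and (11) has a trap $(U,t_0)$ with the following property.

> **(P)** On every solution segment of length $t_0$ starting in the closure of the trap, $\pi(y^*)<\varepsilon/2$ throughout, $\pi(y^\circ)<\varepsilon/2$ at some time, and $\pi(y^\circ)>1-\varepsilon/2$ at some time.

This is an open property of the curve of logits.

### D.4 Removing the constraint

For each stiff pair $e=(y,y')$, define its defect
$$d_e=\ell(y)-\ell(y')-o(y)+o(y').$$
Extend $X$ off $\mathcal M$ by setting $X_i=\ell(y_i)-o(y_i)-\ell(y_0)+o(y_0)$, where $y_i$ is the light response chosen at node $i$. Then $(X,d)$ is a global coordinate system and $\mathcal M=\{d=0\}$. In particular, the Gram matrix $\Gamma$ of the gradients $\nabla d_e$ is positive definite.

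On a stiff pair, $r(y)-r(y')=\alpha(o(y)-o(y'))$. Hence the SPO flow is
$$\dot\theta=v_\Lambda(\theta)-\Lambda\sum_e\mu_e\,\chi_e(d_e)\nabla d_e.\tag{12}$$
Here $\chi_e$ is smooth, with $\chi_e(0)=0$ and $\chi_e'>0$. The weights $\mu_e$ are bounded above and away from zero, uniformly in $\Lambda$. The soft part $v_\Lambda$ converges locally uniformly to $v_{\rm soft}$.

Let $C'$ be the compact neighborhood associated with the trap of (11), and let $V=d^\top\Gamma^{-1}d$. On the region where $X\in C'$ and $\|d\|\le d_0$,
$$\dot V=-2\Lambda\sum_e\mu_ed_e\chi_e(d_e)+O(\|d\|)+O\big(\|d\|^2(1+\Lambda\|d\|)\big).$$
For small enough $d_0$, this gives $\dot V\le-c_1\Lambda\|d\|^2+c_2\|d\|$, with positive constants independent of $\Lambda$. There is therefore a constant $c_3$ such that, for all large $\Lambda$, we have $\dot V<0$ wherever $V=c_3/\Lambda^2$ in this region. Define the nonempty bounded open set
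$$U_\Lambda=\{\theta:\ X\in U,\ \|d\|<d_0,\ V<c_3/\Lambda^2\}.$$
A solution starting in $\overline{U_\Lambda}$ satisfies $V<c_3/\Lambda^2$ at positive times, as long as $X\in C'$. Thus $\|d\|=O(1/\Lambda)$, and by (12) its speed is bounded independently of $\Lambda$.

Take any sequence of such solutions with $\Lambda\to\infty$, stopped if $X$ reaches $\partial C'$. A subsequence converges uniformly to a Lipschitz curve in $\mathcal M$, and its derivatives converge weakly in $L^2$.

Let $\Pi(\theta)$ be the orthogonal projection onto the vectors perpendicular to all $\nabla d_e$. By (12), $\Pi\dot\theta=\Pi v_\Lambda$. Passing to the limit gives $\Pi\dot\theta=\Pi v_{\rm soft}$. The limiting curve lies in $\mathcal M$, so $\Pi\dot\theta=\dot\theta$, and the curve solves (11) starting from $\overline U$.

As in Lemma 1, it follows that for large $\Lambda$ no solution is stopped, every segment satisfies (P), and $X(t_0)\in U$. Hence $(U_\Lambda,t_0)$ is a trap for (12) with property (P). Fix such a $\Lambda$.

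### D.5 Full support and discrete steps

Add a small positive weight to every pair, including the diagonal pairs. This changes the field by an arbitrarily small amount on compact sets. By Lemma 1, the trap and (P) persist. After normalization, we have a full-support BT instance.

Applying (P) on consecutive time intervals proves all claims about the flow. The trap is open among centered logits, and adding arbitrary constants to the logit vectors makes it open among all logits.

Finally, consider the iteration in the theorem. Centering the errors $e_k$ does not change the policies or increase the norms of the errors. The piecewise linear interpolation of the iterates is then a $\kappa$-solution of (1), with $\kappa\to0$ as $s_0\to0$. Lemma 1 applies to it on every consecutive interval and gives (P). Each point of the interpolation is within $O(s_0)$ of an iterate, so for small $s_0$ the iterates satisfy the stated bounds with $\varepsilon$ in place of $\varepsilon/2$.

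This completes the proof of Theorem 2. ∎
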